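# A short proof of the high probability regret bound in the loss-bandit game

Claude

*Autonomous unpublished manuscript*

**Abstract**

Auer and Ottucsák stated a high probability bound on the regret of GREEN.SHIFT, a bandit algorithm that works directly with losses. This note gives a short, self-contained proof of their theorem for the same algorithm and the full range of parameters. The proof needs neither of their two lemmas, and it removes two terms from the bound.

## 1 Introduction

In the adversarial multi-armed bandit problem a player repeatedly picks one of $N$ actions and sees the outcome of that action only. Auer *et al.* [3] showed that after $n$ rounds the regret per round can be made of order $\sqrt{N\ln N/n}$. Their high probability bound relies on shifting the estimates of the gains. Auer and Ottucsák [4] shifted the estimates of the losses instead, and combined this with the thresholding rule of the algorithm GREEN of Allenberg *et al.* [2]. The result is GREEN.SHIFT.

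The analysis in [4], the only one we know for this algorithm, has three parts. A variance calculation shows that the shifted estimates rarely exceed the true losses by much. An argument about the last round in which an action was above the threshold shows that all cumulative estimates stay close together. Finally, the squares of the shifted estimates are bounded in terms of the estimates themselves, so that this closeness can be used. Later, Neu [7] gave a short analysis of Exp3-IX, which uses the implicit exploration estimate of Kocák *et al.* [5]. Lykouris *et al.* [6] combined that estimate with thresholding. Both papers change the algorithm, so they do not yield the theorem of [4].

We replace the three parts by one observation and one short moment bound. The observation is that the usual one-round inequality for exponential weights can still be summed after it is multiplied by a nondecreasing function of the probability of the competing action. For a suitable function, the shift cancels and an implicit exploration estimate appears, although the algorithm never computes it. The moment bound is Neu's argument [7, Corollary 1] with one extra factor. This factor also handles the second order term, for which [7] needs a second concentration event. No variance is calculated, and the cumulative estimates of different actions are never compared.

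The summation uses the classical comparison of a sum with the integral of a monotone function, in the spirit of pathwise martingale inequalities [1]. We do not know of an earlier use of it to remove the shift.

## 2 The model

The game lasts $n$ rounds. In round $t$,

1. the environment, which may use the whole past, fixes losses $\ell_{1,t},\dots,\ell_{N,t}\in[0,1]$,
2. the algorithm draws an action $I_t\in\{1,\dots,N\}$,
3. the algorithm incurs $\ell_{I_t,t}$ and observes nothing else.

Put
$$\widehat L_n=\sum_{t=1}^n\ell_{I_t,t}\qquad\text{and}\qquad L_{i,n}=\sum_{t=1}^n\ell_{i,t}.$$
The regret per round is $\frac1n(\widehat L_n-\min_iL_{i,n})$. We write $\mathbb E_t$ for the expectation given everything that precedes the draw of $I_t$, including the losses of round $t$.

## 3 The algorithm

Figure 1 recalls the algorithm of [4]. The condition $\gamma\le1/N$ ensures that some action reaches the threshold, so $c_t$ is well defined.

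> **Algorithm GREEN.SHIFT**
>
> Parameters: $\eta,\beta>0$ and $0<\gamma\le1/N$. Start from $L'_{i,0}=0$ for every $i$.
>
> In round $t=1,2,\dots$
>
> (1) Set $W_t=\sum_{j=1}^Ne^{-\eta L'_{j,t-1}}$ and $p_{i,t}=e^{-\eta L'_{i,t-1}}/W_t$.
>
> (2) Draw $I_t$ from the distribution
> $$\tilde p_{i,t}=c_t\,p_{i,t}\,\mathbb I_{\{p_{i,t}\ge\gamma\}},\qquad\text{where}\quad 1/c_t=\sum_{j:\,p_{j,t}\ge\gamma}p_{j,t}.$$
>
> (3) With $q_{i,t}=\max\{\tilde p_{i,t},\gamma\}$, set
> $$\tilde\ell_{i,t}=\frac{\ell_{i,t}\,\mathbb I_{\{I_t=i\}}}{q_{i,t}},\qquad\ell'_{i,t}=\tilde\ell_{i,t}-\frac{\beta}{q_{i,t}},\qquad L'_{i,t}=L'_{i,t-1}+\ell'_{i,t}.$$

Figure 1: The algorithm of Auer and Ottucsák

The definitions give
$$1-N\gamma\le\frac1{c_t}\le1,\qquad q_{I_t,t}=\tilde p_{I_t,t}=c_tp_{I_t,t},\qquad\max\{p_{i,t},\gamma\}\le q_{i,t}\le c_t\max\{p_{i,t},\gamma\}.\tag{1}$$

**Theorem 1** *Let $0<\delta<1$ and suppose that*
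$$\sqrt{\frac{\ln(N/\delta)}{nN}}\le\beta\le\gamma\le\frac1N\qquad\text{and}\qquad0<\eta\le\sqrt{\frac{\ln N}{nN}}.$$
*Then, with probability at least $1-\delta$, GREEN.SHIFT satisfies*
$$\widehat L_n\le N\gamma\widehat L_n+2\beta nN+(1+\eta N)\min_iL_{i,n}+\eta\beta nN^2+\frac{\ln N}{\eta}.\tag{2}$$
*If $n\ge N\ln(N/\delta)$, the choice $\beta=\gamma=\sqrt{\ln(N/\delta)/(nN)}$, $\eta=\sqrt{\ln N/(nN)}$ is admissible, and (2) implies*
$$\frac1n\Big(\widehat L_n-\min_iL_{i,n}\Big)\le6\sqrt{N\ln(N/\delta)/n}.\tag{3}$$

This contains [4, Theorem 1], which has the same hypotheses. There the right side of (2) has the additional positive terms $N\ln(1/\gamma)+2N\eta$, and the right side of (3) is $7\sqrt{N\ln(N/\delta)/n}+N\ln(nN)/(2n)$.

The hypotheses force $N\ge2$ and $\eta\le\beta\le\gamma\le1/2$. We use one lemma, which is proved in the Appendix.

**Lemma 1** *Let*
$$X_{i,t}=\frac{\tilde\ell_{i,t}}{1+\beta\tilde\ell_{i,t}}+\frac{\eta}{2q_{I_t,t}}.$$
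*For the parameters of Theorem 1, with probability at least $1-\delta$, every action $i$ satisfies*
$$\sum_{t=1}^nX_{i,t}\le e^\eta L_{i,n}+\frac{(1+\eta)\eta nN}{2}+\frac{\ln(N/\delta)}{2\beta}.$$

**Proof of Theorem 1.** We begin with one round of exponential weights. For $0\le x\le\eta$ and $y\ge0$ we have $(e^x-1)(1-e^{-y})\ge0$, and hence
$$e^{x-y}\le e^{-y}+e^x-1\le1-y+\frac{y^2}2+(1+\eta)x.$$
Take $x=\eta\beta/q_{j,t}$ and $y=\eta\tilde\ell_{j,t}$, and average over $j$ with the weights $p_{j,t}$. The left side averages to $W_{t+1}/W_t$, so (1) and $\ln u\le u-1$ give
$$\frac1\eta\ln\frac{W_{t+1}}{W_t}\le-\frac{\ell_{I_t,t}}{c_t}+\frac{\eta}{2q_{I_t,t}}+(1+\eta)\beta N.$$
Fix an action $i$. Since $p_{i,t+1}/p_{i,t}=e^{-\eta\ell'_{i,t}}W_t/W_{t+1}$, this reads
$$\frac{\ell_{I_t,t}}{c_t}+\frac{\beta}{q_{i,t}}\le\frac1\eta\ln\frac{p_{i,t+1}}{p_{i,t}}+\tilde\ell_{i,t}+\frac{\eta}{2q_{I_t,t}}+(1+\eta)\beta N.\tag{4}$$

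Now multiply (4) by $k_t=k(p_{i,t})$, where
$$k(p)=\frac1{1+\beta/\max\{p,\gamma\}}\in(0,1).$$
By the last part of (1), together with $\ell_{I_t,t}\le1$ and $\tilde\ell_{i,t}\le1/q_{i,t}$,
$$\frac{k_t\beta}{q_{i,t}}\ge\frac{k_t\beta}{c_t\max\{p_{i,t},\gamma\}}=\frac{1-k_t}{c_t}\ge(1-k_t)\frac{\ell_{I_t,t}}{c_t}\qquad\text{and}\qquad k_t\le\frac1{1+\beta\tilde\ell_{i,t}}.$$
Thus on the left the shift restores what the factor $k_t$ takes away, while on the right $k_t$ shrinks the estimate. Using $k_t\le1$ for the last two terms of (4), we get
$$\frac{\ell_{I_t,t}}{c_t}\le\frac{k_t}\eta\ln\frac{p_{i,t+1}}{p_{i,t}}+X_{i,t}+(1+\eta)\beta N.\tag{5}$$

Because $k$ is nondecreasing, $k(u)\ln(v/u)\le\int_u^vk(p)\,dp/p$ holds both for $v\ge u$ and for $v<u$. As $p_{i,1}=1/N$ and $p_{i,n+1}\le1$, it follows that
$$\sum_{t=1}^nk_t\ln\frac{p_{i,t+1}}{p_{i,t}}\le\int_{1/N}^{p_{i,n+1}}\frac{k(p)}p\,dp\le\ln N.$$
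Sum (5) over $t$ and use $1/c_t\ge1-N\gamma$. On the event of Lemma 1, for all $i$,
$$(1-N\gamma)\widehat L_n\le e^\eta L_{i,n}+(1+\eta)\Big(\beta+\frac\eta2\Big)nN+\frac{\ln(N/\delta)}{2\beta}+\frac{\ln N}\eta.$$
Here $e^\eta\le1+2\eta\le1+\eta N$. Since $\eta\le\beta$ and $\ln(N/\delta)\le\beta^2nN$, the two middle terms add up to at most
$$\tfrac32(1+\eta)\beta nN+\tfrac12\beta nN\le2\beta nN+\eta\beta nN^2.$$
This proves (2).

For the particular choice of parameters, $n\ge N\ln(N/\delta)$ is equivalent to $\beta\le1/N$. Each of $N\gamma\widehat L_n$, $\eta N\min_iL_{i,n}$, $\eta\beta nN^2$ and $(\ln N)/\eta$ is then at most $\beta nN=\sqrt{nN\ln(N/\delta)}$, and (3) follows. $\square$

**Remark.** This proof also closes a gap in [4]. In deriving inequality (3) of that paper, a term $N+\beta N$ that occurs in every round is summed to $2N$ instead of $2nN$. As printed, that inequality fails when all losses are zero and $\beta nN>2$. Restoring the factor $n$ keeps the rate but replaces $2N\eta$ by $2nN\eta$ in the final bound. Theorem 1 above shows that the bound stated in [4] is nevertheless true.

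## 4 Appendix

### 4.1 Proof of Lemma 1

As in [7], we use $z/(1+z/2)\le\ln(1+z)$ for $z\ge0$, which follows by comparing derivatives. With $z=2\beta\tilde\ell_{i,t}$ and $x=\eta\beta/q_{I_t,t}\le\eta$, it gives
$$e^{2\beta X_{i,t}}\le(1+z)e^x\le1+(1+\eta)x+e^\eta z.$$
Since $\tilde p_{j,t}\le q_{j,t}$ for all $j$, we have $\mathbb E_t[1/q_{I_t,t}]\le N$ and $\mathbb E_t\tilde\ell_{i,t}\le\ell_{i,t}$. Therefore
$$\mathbb E_te^{2\beta X_{i,t}}\le1+a_t\le e^{a_t},\qquad\text{where}\quad a_t=(1+\eta)\eta\beta N+2\beta e^\eta\ell_{i,t}.$$
The number $a_t$ is fixed before $I_t$ is drawn, so successive conditioning yields
$$\mathbb E\exp\Big(\sum_{t=1}^n(2\beta X_{i,t}-a_t)\Big)\le1.$$
By Markov's inequality, the sum in the exponent exceeds $\ln(N/\delta)$ with probability at most $\delta/N$. Dividing by $2\beta$ and taking a union bound over the $N$ actions completes the proof. $\square$
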